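# The Price of Ex-post Individual Rationality in Bilateral Trade

Claude

*Autonomous unpublished manuscript*

## Abstract

A signaling scheme is ex-post individually rational (ex-post IR) if it never leaves the sender worse off than silence would. When a buyer persuades a monopolist, this means that no signal raises the price. Zhang, Zheng, Paes Leme and Wu showed that the requirement is free for a risk-neutral buyer. We determine what it costs other buyers, in markets with finitely many values.

First, if the buyer's utility falls with the price and rises with her value, she keeps at least a $1-1/e$ fraction of her optimal utility. Second, if her utility is a concave function of her surplus, she keeps at least $3/4$, and if it is convex, she loses nothing. Both constants are tight. Third, we give a necessary and sufficient condition on a concave utility for the requirement to be free in every market. For power utilities, the condition holds exactly when relative risk aversion is at most a constant $r^*\in[2/5,1/2)$. One algorithm, which repairs a given scheme without knowing the buyer's utility, delivers all of these guarantees.

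## 1 Introduction

In Bayesian persuasion [Kamenica and Gentzkow, 2011], an optimal policy may oblige the sender to send a signal that hurts her. Zhang et al. [2023] argued that such a policy is hard to trust, and proposed to allow only *ex-post IR* policies, under which the sender never does worse than under no disclosure.

Their leading application is the bilateral trade model of Bergemann et al. [2015], where a buyer discloses information about her value to a seller who then posts a price. Here ex-post IR says that personalized prices may only be discounts, and it costs the buyer nothing. The proof uses the fact that the two parties' utilities add up to the buyer's value whenever they trade, so it requires a risk-neutral buyer.

Ex-post IR insures the buyer against price increases, so one might expect a risk-averse buyer to mind it even less. The following scenario shows otherwise.

**Example 1.1 (A risk-averse buyer).** The buyer's value is $1,2,4$ or $5$, with weights $5,6,1,4$ out of $16$. Her utility is $\min\{x,1\}$, where $x$ is her surplus. Without information the seller charges $2$, and the buyer gets $5/16$.

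Now pool value $1$ with five units of value $2$, reveal the sixth unit, and pool values $4$ and $5$. The seller charges $1$, $2$ and $4$ respectively, and the buyer gets $9/16$. The last signal raises the price.

An ex-post IR scheme can use only prices $1$ and $2$. Suppose the signal for price $1$ contains $y$ units of value $2$ and $y'$ units of higher values. The seller accepts price $1$ only if $y+y'\le5$, and accepts price $2$ on the other signal only if $4(5-y')\le2(11-y-y')$. Hence $y\le3$, and the buyer gets at most $8/16$.

How large can this loss be, and which buyers suffer it? We give three answers.

1. **Monotone buyers.** If the buyer's utility falls with the price and rises with her value, ex-post IR costs at most a $1/e$ fraction of her optimal utility, and this is tight (Theorem 4.1). We also find the exact worst case as a function of her utility under silence. Without monotonicity in the value, she can lose almost everything (Proposition 4.3).

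2. **Risk-averse and risk-loving buyers.** If her utility is a concave function of surplus, the worst-case cost is exactly $1/4$ (Theorem 4.2). If it is convex, the cost is zero (Theorem 3.3).

3. **Exactly when the constraint is free.** A concave utility has no gap in any market if and only if it satisfies an explicit two-parameter family of inequalities (Theorem 5.1). This yields a threshold in relative risk aversion (Theorem 5.2). For instance, a buyer with utility $x^{3/5}$ never needs a price increase, while a buyer with utility $\sqrt x$ sometimes does.

Augias et al. [2026] already showed that a designer who favors low-value buyers may want some prices above the uniform monopoly price. To our knowledge, the worst-case cost of forbidding such prices and the set of concave utilities for which the cost always vanishes were both unknown.

Section 2 sets up the model. Section 3 presents the repair algorithm behind all our guarantees. Section 4 gives the tight bounds, and Section 5 compares risk attitudes. The appendix discusses related literature and contains the remaining proofs.

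## 2 Model

A buyer (the sender) has a value $\theta$ in a finite set $\Theta\subset(0,\infty)$, drawn from a full-support prior $\mu_0$. We call $(\Theta,\mu_0)$ a *market*. Rescaling $\mu_0$ rescales all utilities, so we do not insist that its total mass be one.

A seller (the receiver) posts a price $a\in\Theta$ and earns $a\cdot\mathbf 1_{\theta\ge a}$. He breaks ties in favor of the lowest price. For $x\in\mathbb R_+^\Theta$, write $\bar x(z)=\sum_{\theta\ge z}x(\theta)$. The *default price* $p$ is the lowest maximizer of $z\,\bar\mu_0(z)$.

**Assumption 2.1 (Monotone buyer).** The buyer's utility $v(a,\theta)$ satisfies:

1. $v(a,\theta)=0$ for $\theta\le a$, and $v(a,\theta)>0$ for $\theta>a$;
2. $v$ is nonincreasing in the price $a$;
3. $v$ is nondecreasing in the value $\theta$.

Part 1 measures utility relative to not buying and makes $\theta$ the willingness to pay. Part 2 is the ordered-preference assumption of Zhang et al. [2023]. Utility need not be linear in money.

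**Definition 2.2 (Risk attitudes).** A buyer has *surplus utility* $f$ if $v(a,\theta)=f((\theta-a)^+)$, where $f:[0,\infty)\to[0,\infty)$ is continuous, nondecreasing, and zero exactly at $0$. She is *risk-averse* if $f$ is concave and *risk-loving* if $f$ is convex.

**Definition 2.3 (Discount gains).** A buyer has *decreasing* (*increasing*) *discount gains* if, for all prices $a<b$, the difference $v(a,\theta)-v(b,\theta)$ is nonincreasing (nondecreasing) in $\theta$ on $\theta\ge b$.

A risk-averse buyer has decreasing discount gains, and a risk-loving buyer has increasing discount gains.

As usual, we identify each signal with a recommended price. A *scheme* is a family $\pi=(\pi_a)_{a\in\Theta}$ of vectors in $\mathbb R_+^\Theta$ that sum to $\mu_0$ and are *obedient*:
$$
a\,\bar\pi_a(a)\ge z\,\bar\pi_a(z)\qquad\text{for all }a,z\in\Theta. \tag{1}
$$
The buyer's utility is $U(\pi)=\sum_{a,\theta}\pi_a(\theta)v(a,\theta)$.

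**Definition 2.4 (Ex-post IR; Zhang et al., 2023).** A scheme is ex-post IR if $v(a,\theta)\ge v(p,\theta)$ whenever $\pi_a(\theta)>0$.

**Fact 2.5.** *Under parts 1 and 2 of Assumption 2.1, a scheme is ex-post IR if and only if $\pi_a=0$ for all $a>p$.*

Sufficiency follows from part 2. For necessity, (1) forces $\pi_a(a)>0$ whenever $\pi_a\ne0$, and $v(a,a)=0<v(p,a)$ when $a>p$.

Let $V$ be the maximum of $U$ over all schemes, and $V_{\rm ex}$ its maximum over ex-post IR schemes. Replacing each recommendation by the lowest optimal price preserves ex-post IR and cannot decrease $U$, so these maxima are consistent with the tie-breaking rule. Let $V_0=\sum_\theta\mu_0(\theta)v(p,\theta)$ be the utility of silence. Then $V_0\le V_{\rm ex}\le V$.

## 3 Warmup: repairing a signaling scheme

We show how to turn any scheme $\pi$ into an ex-post IR scheme $\pi'$ without looking at $v$.

As a preliminary step, move the mass $\pi_a(\theta)$ to the signal $\pi_\theta$ whenever $\theta<a$. This preserves (1) and does not change the buyer's utility. From now on we therefore assume that the input satisfies $\pi_a(\theta)=0$ for $\theta<a$.

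### 3.1 The algorithm

We keep the *discount signals* $a<p$ and merge all the others into one *leftover* signal. The leftover may contain so many high values that the seller wants to charge more than $p$. We correct this by exchanging some of its high values, one for one, with lower values from the discount signals.

List the values that are at least $p$ as $t_1>\dots>t_N=p$. Put $q_j=\bar\mu_0(t_j)$ and $Q=q_N$. For each $a<p$, put
$$
g_a(j)=\pi_a(t_j),\qquad G_a(j)=\bar\pi_a(t_j),\qquad m_a=\frac{G_a(N)}{Q},\qquad s_a(j)=\big(m_aq_j-G_a(j)\big)^+ .
$$
For the leftover, put
$$
\ell_j=q_j-\sum_{a<p}G_a(j)=\sum_{h\ge p}\bar\pi_h(t_j),\qquad X_j=\ell_j-\frac{p}{t_j}\,\ell_N .
$$
We set $q_0=\ell_0=G_a(0)=s_a(0)=0$.

The *excess* $X_j$ is the mass of values at least $t_j$ that the leftover must shed before price $p$ is as profitable as price $t_j$. The algorithm decides how much of that mass, $\Delta_a(j)$, each discount signal absorbs.

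> **Algorithm 1 (Repair).**
>
> 1. Set $\Delta_a(0)=0$ for all $a<p$.
> 2. For $j=1,\dots,N$, compute
> $$L_a(j)=\max_{0\le i<j}\Big\{\Delta_a(i)-q_i\sum_{k=i+1}^{j}\frac{g_a(k)}{q_k}\Big\}\qquad(a<p),$$
> and choose any numbers $\Delta_a(j)\in[L_a(j),s_a(j)]$ whose sum is
> $$D_j=\max\Big\{X_j,\ \sum_{a<p}L_a(j)\Big\}.$$
> 3. For $a<p$, set $\pi'_a(t_j)=g_a(j)+\Delta_a(j)-\Delta_a(j-1)$, and set $\pi'_a(\theta)=\pi_a(\theta)$ for $\theta<p$. Put all remaining mass in $\pi'_p$.

The upper limit $s_a(j)$ keeps the discount signals obedient. The lower limit $L_a(j)$ spreads the burden of the exchange. In effect, making room for values at least $t_i$ may displace only a $q_i/q_k$ fraction of a signal's mass at a lower value $t_k$. The algorithm takes $O(|\Theta|^3)$ arithmetic operations.

**Lemma 3.1.** *The choice in Step 2 is always possible, and $\pi'$ is an ex-post IR scheme. Moreover, for all $a<p$ and $0\le i\le j\le N$,*
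$$
0\le\Delta_a(j)\le s_a(j), \tag{2}
$$
$$
\Delta_a(i)-\Delta_a(j)\le q_i\sum_{k=i+1}^{j}\frac{g_a(k)}{q_k}, \tag{3}
$$
$$
\sum_{a<p}\Delta_a(j)\le\max\{0,X_1,\dots,X_j\}. \tag{4}
$$

### 3.2 No gap for risk-loving buyers

The repair has two effects. It cancels the price increases, which gives the buyer a benefit
$$
B=\sum_{h>p}\sum_\theta\pi_h(\theta)\big(v(p,\theta)-v(h,\theta)\big)\ge0 .
$$
It also shifts discounts toward higher values. To measure this effect, write
$$
d_a(\theta)=v(a,\theta)-v(p,\theta),\qquad \delta_a(j)=d_a(t_{j+1})-d_a(t_j),\qquad \Lambda=\sum_{a<p}\sum_{j=1}^{N-1}\Delta_a(j)\,\delta_a(j).
$$

**Lemma 3.2.** *Let $U^+=U(\pi)+B$. Then*
$$
U^+=V_0+\sum_{a<p}\sum_\theta\pi_a(\theta)d_a(\theta)\qquad\text{and}\qquad U(\pi')=U^+-\Lambda .
$$

Each guarantee in this paper comes from an upper bound on $\Lambda$. With increasing discount gains, every $\delta_a(j)$ is nonpositive, so $\Lambda\le0$. This proves the following.

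**Theorem 3.3.** *For a monotone buyer with increasing discount gains, $U(\pi')\ge U(\pi)$ for every scheme $\pi$. In particular, $V_{\rm ex}=V$ for every risk-loving buyer in every market.*

The linear case is the bilateral trade result of Zhang et al. [2023, Proposition 4.1].

## 4 The cost of the ex-post IR constraint

Throughout this section we assume $V>0$ and write $\rho=V_0/V$ for the share of the optimal utility that silence already provides.

### 4.1 A tight bound for monotone buyers

Define $\varphi(\rho)=\rho\cdot\min\{1,\ln(1/\rho)\}$, with $\varphi(0)=0$. Its maximum on $[0,1]$ is $\varphi(1/e)=1/e$.

**Theorem 4.1.**

1. *For every monotone buyer and every market,*
$$V_{\rm ex}\ \ge\ \big(1-\varphi(\rho)\big)V\ \ge\ (1-1/e)\,V .$$
*Moreover, for every scheme $\pi$, the output of Algorithm 1 satisfies $U(\pi')\ge(1-1/e)\,U(\pi)$ for all monotone buyers simultaneously.*
2. *For every $\rho_0\in(0,1)$ there is a sequence of markets and monotone buyers along which $\rho\to\rho_0$ and $V_{\rm ex}/V\to1-\varphi(\rho_0)$.*

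To see where the logarithm comes from, suppose that $v$ takes only the values $0$ and $1$. Silence then satisfies the top $V_0$ mass of buyers, and a discount given to one of them is wasted. By (3), a satisfied buyer at quantile $q$ loses her discount to this group with probability at most $V_0/q$. The loss is largest when the satisfied buyers sit directly below the top group, and it is then at most $\int_{V_0}^{V}(V_0/q)\,dq$. The tight instances use many discount signals and force this loss on every ex-post IR scheme.

### 4.2 A tight bound for risk-averse buyers

**Theorem 4.2.**

1. *For every monotone buyer with decreasing discount gains and every market,*
$$V_{\rm ex}\ \ge\ (1-\rho+\rho^2)\,V\ \ge\ \tfrac34\,V .$$
*Moreover, for every scheme $\pi$, the output of Algorithm 1 satisfies $U(\pi')\ge\frac34U(\pi)$ for all such buyers simultaneously.*
2. *For every $\rho_0\in(0,1)$ there is a sequence of four-value markets and risk-averse buyers along which $\rho\to\rho_0$ and $V_{\rm ex}/V\to1-\rho_0+\rho_0^2$.*

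Equivalently, the gains from persuasion with and without the constraint satisfy
$$
\frac{V_{\rm ex}-V_0}{V}\ \ge\ \Big(\frac{V-V_0}{V}\Big)^2 .
$$

Both theorems need the buyer's utility to rise with her value.

**Proposition 4.3.** *If part 3 of Assumption 2.1 is dropped, $V_{\rm ex}/V$ can be arbitrarily close to $0$, even with three values and decreasing discount gains.*

## 5 Comparison of risk attitudes

The bounds so far used only that $B\ge0$. A mildly risk-averse buyer may find that $B$ always covers $\Lambda$. We now determine exactly when this happens.

For $h>0$, let $Z_h$ have the *equal-revenue distribution* $\Pr[Z_h\ge z]=\min\{1,h/z\}$.

**Theorem 5.1.** *For a risk-averse buyer with surplus utility $f$, the following are equivalent.*

1. *$V_{\rm ex}=V$ in every market.*
2. *In every market and for every scheme $\pi$, Algorithm 1 gives $U(\pi')\ge U(\pi)$.*
3. *For all $0<p<h$,*
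$$
\mathbb E\big[f(Z_h-p)-f(Z_h-h)\big]\ \ge\ \Big(1-\frac ph\Big)\Big(f(p)-\mathbb E\big[f(Z_h)-f(Z_h-p)\big]\Big). \tag{5}
$$

Both expectations are finite, because concavity makes the differences inside them bounded.

The left side of (5) is the benefit of cutting the price of an equal-revenue signal from $h$ to $p$. To make the seller accept the cut, a $1-p/h$ fraction of that signal is exchanged with buyers of value $p$. The right side is the cost of this exchange when those buyers were receiving the good almost for free. The theorem says that no other configuration needs to be checked.

Call $f$ *smooth* if it is twice differentiable on $(0,\infty)$ with $f'>0$. Its *relative risk aversion* is $R_f(x)=-xf''(x)/f'(x)$.

**Theorem 5.2.** *There is a constant $r^*\in[2/5,1/2)$ such that the following hold for every smooth concave surplus utility $f$.*

1. *If $R_f(x)\le r^*$ for all $x>0$, then $V_{\rm ex}=V$ in every market.*
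2. *If $\inf_{x>0}R_f(x)>r^*$, then $V_{\rm ex}<V$ in some market.*

*In particular, for $0\le r<1$, the utility $x^{1-r}$ has no gap in any market if and only if $r\le r^*$.*

The proof writes (5) as the integral of $f'$ against a kernel that changes sign once. It follows that (5) passes from any smooth concave utility to every smooth concave utility that is less risk-averse.

## 6 Conclusion

In bilateral trade, forbidding price increases costs a monotone buyer at most $1/e$ of her optimal utility, a risk-averse buyer at most $1/4$, and a risk-loving buyer nothing. The bounds are tight, and one repair algorithm attains them all. Among risk-averse buyers, inequality (5) identifies those who never pay for the constraint.

We leave three questions open. We have located $r^*$ only within $[2/5,1/2)$. Over all surplus utilities, including those that are neither convex nor concave, our results place the worst-case ratio between $1-1/e$ and $3/4$ without determining it. Finally, our algorithm uses the form of posted-price revenue, and we do not know which other trading games of Zhang et al. [2023] admit similar bounds.

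## A Related literature

Ex-post IR persuasion is due to Zhang et al. [2023]. Their no-gap theorem for trading games extends the equal-revenue decomposition of Bergemann et al. [2015], and proves optimality by maximizing total surplus while holding the seller to his default revenue. That argument is unavailable for nonlinear utilities, which is why we modify an arbitrary scheme instead. Babichenko et al. [2021] study general constraints on posteriors.

The closest work on nonlinear objectives is Augias et al. [2026]. Decreasing discount gains is their *redistributive* condition, and concave functions of surplus are one of their examples. They characterize the unconstrained optimal segmentations and show that these may leave the seller an extra rent. Their three-value example with decreasing Pareto weights has a price above the uniform one, and Proposition 4.3 is an extreme version of it. The exchanges in Algorithm 1 run their redistributive transfers in reverse. Our contribution is the rule that determines how much to exchange, together with the resulting bounds and characterization.

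Munagala et al. [2024] study segmentations whose prices must lie in a given interval. By Fact 2.5, ex-post IR is their passive-intermediary constraint for the interval $[\min\Theta,p]$. They characterize the attainable pairs of expected buyer surplus and seller revenue, so their buyer objective is linear.

Banerjee et al. [2024] approximate all symmetric concave welfare functions of the buyers' *expected* surpluses at once, without imposing a price cap. Doval and Smolin [2024] describe the feasible profiles of such interim payoffs in general persuasion problems. Haghpanah and Siegel [2023] show that Pareto-improving segmentations exist generically in inefficient multiproduct markets.

On the technical side, the constants $1-1/e$ and $3/4$ are familiar from correlation gaps [Agrawal et al., 2012], and the estimate behind Theorem 4.2 is of the same kind as a two-variable correlation gap. Theorem 5.2 uses the comparison of risk aversion of Pratt [1964] with a standard single-crossing argument. The proofs below are self-contained.

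## B Missing proofs from Section 3

Sums over $a$ range over $a<p$, and $D_0=0$.

**Proof of Lemma 3.1.**

*Step 2 is feasible.* We use induction on $j$. The term $i=0$ shows that $L_a(j)\ge0$. We claim that every term in the definition of $L_a(j)$ is at most $s_a(j)$. This is clear if $\Delta_a(i)=0$. Otherwise $\Delta_a(i)\le m_aq_i-G_a(i)$ by induction. Since $q_k\le q_j$ for $k\le j$, the term is at most
$$
m_aq_i-G_a(i)-\frac{q_i}{q_j}\big(G_a(j)-G_a(i)\big)\le\frac{q_i}{q_j}\big(m_aq_j-G_a(j)\big)\le s_a(j).
$$
So each interval $[L_a(j),s_a(j)]$ is nonempty.

Optimality of $p$ gives $t_jq_j\le pQ$. Using $\ell_N=Q(1-\sum_am_a)$, we obtain
$$
X_j\le\ell_j-\frac{q_j}{Q}\,\ell_N=\sum_a\big(m_aq_j-G_a(j)\big)\le\sum_as_a(j).
$$
Thus $\sum_aL_a(j)\le D_j\le\sum_as_a(j)$, and the choice is possible. Properties (2) and (3) hold by construction. Since $s_a(N)=0$, we also have $\Delta_a(N)=0$.

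*Property (4).* We have $L_a(j)\le\Delta_a(j-1)$. Indeed, the term $i=j-1$ is at most $\Delta_a(j-1)$, and each term with $i<j-1$ is at most the corresponding term of $L_a(j-1)$, which is at most $\Delta_a(j-1)$. Consequently, for every $j\ge1$,
$$
D_j\le D_{j-1}\quad\text{or}\quad D_j=X_j. \tag{6}
$$
Induction gives (4).

*The discount signals.* Applying (3) with $i=j-1$ gives $\Delta_a(j-1)-\Delta_a(j)\le g_a(j)$, so $\pi'_a\ge0$. As $\Delta_a(N)=0$, the revenue of each price $z\le p$ is the same in $\pi'_a$ as in $\pi_a$. By (2), the revenue of price $t_j$ in $\pi'_a$ is
$$
t_j\big(G_a(j)+\Delta_a(j)\big)\le\max\{t_jG_a(j),\ m_at_jq_j\}\le\max\{t_jG_a(j),\ pG_a(N)\}.
$$
Both terms on the right are revenues in $\pi_a$, so they are at most $a\bar\pi_a(a)=a\bar\pi'_a(a)$. Hence $\pi'_a$ is obedient.

*The leftover signal.* All values below $p$ lie in discount signals, so $\pi'_p$ vanishes below $p$. Put $\ell'_j=\ell_j-D_j$, so that $\pi'_p(t_j)=\ell'_j-\ell'_{j-1}$. From $D_j\ge X_j$ and $D_N=0$ we get
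$$
t_j\ell'_j\le p\ell_N=p\ell'_N, \tag{7}
$$
with equality if $D_j=X_j$. This is the obedience constraint, so it remains to check that $\ell'_j\ge\ell'_{j-1}$.

If $D_j\le D_{j-1}$, this follows from $\ell_j\ge\ell_{j-1}$. Otherwise (6) gives $\ell'_j=p\ell_N/t_j$. For $j=1$ this is at least $0=\ell'_0$. For $j\ge2$ it is at least $p\ell_N/t_{j-1}$, which is at least $\ell'_{j-1}$ by (7).

So $\pi'$ is a scheme with no price above $p$, and it is ex-post IR by Fact 2.5. ∎

**Proof of Lemma 3.2.** By the definition of $B$, the quantity $U^+$ is the utility of $\pi$ when every price above $p$ is replaced by $p$. Subtracting $V_0$ gives the first identity. In the same way, $U(\pi')=V_0+\sum_a\sum_\theta\pi'_a(\theta)d_a(\theta)$. Therefore
$$
U(\pi')-U^+=\sum_a\sum_{j=1}^N\big(\Delta_a(j)-\Delta_a(j-1)\big)d_a(t_j)=-\Lambda, \tag{8}
$$
by summation by parts and $\Delta_a(0)=\Delta_a(N)=0$. These identities hold for any real function $v$. ∎

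## C Missing proofs from Section 4

### C.1 Missing proofs from Section 4.1

**Proof of Theorem 4.1, part 1.** Fix a scheme $\pi$ and a run of Algorithm 1. We claim that for every $\lambda\in(0,1]$,
$$
\Lambda\le V_0\qquad\text{and}\qquad\Lambda\le\lambda U^++\big(\ln(1/\lambda)-1\big)V_0. \tag{9}
$$

The numbers $\Delta_a(j)$ do not depend on $v$, so $\Lambda$, $U^+$ and $V_0$ are linear in $v$. Since $v=\int_0^\infty\mathbf 1_{v>z}\,dz$, it suffices to prove (9) for $\{0,1\}$-valued functions $v$ that are nonincreasing in $a$ and nondecreasing in $\theta$.

For such a function, there are indices $i$ and $j_a\ge i$ in $\{0,\dots,N\}$ such that $v(p,t_k)=1$ exactly for $k\le i$, and $v(a,t_k)=1$ exactly for $k\le j_a$. Then $V_0=q_i$, and (8) gives
$$
\Lambda=\sum_{a<p}\big(\Delta_a(i)-\Delta_a(j_a)\big).
$$
By (2), $\Lambda\le\sum_am_aq_i\le q_i$. This proves the first inequality in (9), and also the second when $i=0$.

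Suppose $i\ge1$. For $k>i$, put
$$
b_k=\sum_{a:\,j_a\ge k}g_a(k),\qquad C_k=q_i+b_{i+1}+\dots+b_k,
$$
and let $C_i=q_i$. Since $b_k\le\mu_0(t_k)$, we have $C_k\le q_k$. Lemma 3.2 and $d_a\ge0$ give $C_N\le U^+$. By (3),
$$
\Lambda\le q_i\sum_{k>i}\frac{b_k}{q_k}\le q_i\sum_{k>i}\frac{C_k-C_{k-1}}{C_k}\le q_i\ln\frac{C_N}{C_i}\le V_0\ln\frac{U^+}{V_0}.
$$
Applying $\ln y\le y-1$ to $y=\lambda U^+/V_0$ gives the second inequality in (9).

Now return to the original $v$. Taking $\lambda=1/e$ in (9) yields
$$
U(\pi')\ge(1-1/e)\,U^+\ge(1-1/e)\,U(\pi).
$$
Next let $\pi$ be optimal, so that $U^+\ge V$. The first inequality in (9) gives $V_{\rm ex}\ge(1-\rho)V$. If $\rho>0$, the second, with $\lambda=\rho$, gives
$$
V_{\rm ex}\ge(1-\rho)V-\big(\ln(1/\rho)-1\big)\rho V=\big(1-\rho\ln(1/\rho)\big)V .
$$
Together these give $V_{\rm ex}\ge(1-\varphi(\rho))V$. ∎

**Proof of Theorem 4.1, part 2.**

*The market.* Fix $M\in(0,1)$, $\omega\in(0,1]$ and a positive integer $K$, and let $\eta=M/K$. Put $\tau_k=\omega T(1-\eta)^k$ for $0\le k\le K$, where $T$ is large enough that $\tau_K>1$ and $1-1/T\ge M$. Since $\eta/\tau_k=1/\tau_k-1/\tau_{k-1}$,
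$$
S:=\sum_{k=1}^K\frac{\eta}{\tau_k}=\frac1{\tau_K}-\frac1{\tau_0}.
$$
Also $S<M$. For $0<\varepsilon<1-\eta$ and $1\le k\le K$, put $\varepsilon_k=\varepsilon^{K+1-k}$ and $a_k=1/(1+\varepsilon_k)$. The values are
$$
a_K<\dots<a_1<1<\tau_K<\dots<\tau_1<T<T+\varepsilon,
$$
and their masses are as follows.

| value | $a_k$ | $1$ | $\tau_k$ | $T$ | $T+\varepsilon$ |
|---|---|---|---|---|---|
| mass | $\eta\varepsilon_k$ | $1-S-\frac1T$ | $\frac{\eta}{\tau_k}$ | $\frac1T-\frac1{T+\varepsilon}$ | $\frac1{T+\varepsilon}$ |

Prices $1$, $T$ and $T+\varepsilon$ earn $1$. Price $\tau_k$ earns $\tau_k(1/T+1/\tau_k-1/\tau_0)\le1$. The mass $y_k$ of values in $[a_k,1)$ satisfies
$$
y_k\le\frac{\eta\varepsilon_k}{1-\varepsilon}<\varepsilon_k,
$$
so price $a_k$ earns $(1+y_k)/(1+\varepsilon_k)<1$. Hence $p=1$.

*The buyer.* Let $v^*(a,\theta)=1$ if

- $\theta\ge T$ and $\theta>a$, or
- $a\le a_k$ and $\theta\ge\tau_k$ for some $1\le k\le K$,

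and let $v^*(a,\theta)=0$ otherwise. Then $v=v^*+\varepsilon(\theta-a)^+$ satisfies Assumption 2.1. As $\varepsilon\to0$ with the other parameters fixed, the utilities of any scheme under $v$ and $v^*$ differ by $O(\varepsilon)$, uniformly over schemes. We may therefore compute with $v^*$. Silence gives $1/T$.

*The unconstrained value.* Only values above $1$ can obtain positive utility, so $V\le S+1/T$.

Conversely, let signal $a_k$ contain all of value $a_k$, all of value $\tau_k$, and mass $\eta-\eta/\tau_k$ of value $1$. Each of its three values earns revenue $\eta$ as a price, so it is obedient. These signals use mass $M-S\le1-S-1/T$ of value $1$, and we reveal the rest of that value. Finally, pool $T$ and $T+\varepsilon$ at price $T$. This scheme gives $S+1/(T+\varepsilon)$. Thus $V=S+1/T+O(\varepsilon)$.

*The constrained value.* Let $\pi$ use no price above $1$, and put $w_k=\bar\pi_{a_k}(1)$. The revenue of signal $a_k$ at its own price is at most $a_k(w_k+y_k)$. Obedience against prices $1$ and $\tau_k$ gives, respectively,
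$$
w_k\le\frac{y_k}{\varepsilon_k}\le\frac{\eta}{1-\varepsilon},\qquad\bar\pi_{a_k}(\tau_k)\le\frac{w_k+y_k}{\tau_k}.
$$
Obedience of the signal for price $1$ against price $T$ gives $\bar\pi_1(T)\le(1-\sum_kw_k)/T$. The utility of $\pi$ is therefore
$$
\bar\pi_1(T)+\sum_k\bar\pi_{a_k}(\tau_k)\le\frac1T+\sum_kw_k\Big(\frac1{\tau_k}-\frac1T\Big)+\sum_ky_k\le\frac1T+S-\frac MT+O(\varepsilon).
$$

*Taking limits.* As $\varepsilon\to0$,
$$
\rho\to\frac1{1+TS},\qquad\limsup\frac{V_{\rm ex}}{V}\le1-\frac{M}{1+TS}.
$$
Moreover, $TS=\big((1-M/K)^{-K}-1\big)/\omega$, which tends to $(e^M-1)/\omega$ as $K\to\infty$.

If $\rho_0>1/e$, take $\omega=1$ and $M=\ln(1/\rho_0)$. If $\rho_0\le1/e$, take $\omega=(e-1)\rho_0/(1-\rho_0)\le1$ and let $M\to1$. In both cases a diagonal sequence has $\rho\to\rho_0$ and $\limsup V_{\rm ex}/V\le1-\varphi(\rho_0)$. Part 1 and the continuity of $\varphi$ give the matching lower limit. ∎

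### C.2 Missing proofs from Section 4.2

**Proof of Theorem 4.2, part 1.** For $1\le j<N$, let $\nu_j=v(p,t_j)-v(p,t_{j+1})$. Then
$$
0\le\delta_a(j)=\nu_j-\big(v(a,t_j)-v(a,t_{j+1})\big)\le\nu_j .
$$
The first inequality uses decreasing discount gains, and the last uses monotonicity in the value. Define
$$
\alpha_j=\nu_jq_j,\qquad\beta_j=\sum_{a<p}\delta_a(j)\big(G_a(N)-G_a(j)\big).
$$
We record three facts.

- Since $v(p,p)=0$, summation by parts gives $\sum_j\alpha_j=V_0$.
- Since $d_a\ge0$, we have $d_a(t_k)\ge\sum_{j<k}\delta_a(j)$. Lemma 3.2 then gives $\sum_j\beta_j\le U^+-V_0$.
- Since $\sum_a(G_a(N)-G_a(j))\le Q-q_j$, we have $\alpha_j+\beta_j\le\nu_jQ$.

By (2), $\Delta_a(j)\le s_a(j)\le\frac{q_j}{Q}\big(G_a(N)-G_a(j)\big)$. Indices with $\nu_j=0$ have $\beta_j=0$. Hence the third fact gives
$$
\Lambda\le\sum_j\frac{q_j}{Q}\,\beta_j\le\sum_{j:\,\nu_j>0}\frac{\alpha_j\beta_j}{\alpha_j+\beta_j}.
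$$
For all real $\lambda,\alpha,\beta$,
$$
(\alpha+\beta)\big((1-\lambda)^2\alpha+\lambda^2\beta\big)-\alpha\beta=\big((1-\lambda)\alpha-\lambda\beta\big)^2\ge0 .
$$
Together with the first two facts, this yields
$$
\Lambda\le(1-\lambda)^2V_0+\lambda^2(U^+-V_0)=\lambda^2U^++(1-2\lambda)V_0 .
$$
Taking $\lambda=1/2$ gives $U(\pi')\ge\frac34U^+\ge\frac34U(\pi)$. Taking $\pi$ optimal and $\lambda=\rho$ gives
$$
V_{\rm ex}\ge(1-\rho^2)V-(1-2\rho)\rho V=(1-\rho+\rho^2)V. \qquad∎
$$

All our remaining examples come from one family of markets. Call a finitely supported random variable $Y$ *equal-revenue with minimum $h$* if its smallest support point is $h$ and $\Pr[Y\ge z]=h/z$ at every support point $z$.

**Lemma C.1.** *Let $0<a<p<h$ and $\sigma=p/h$, and let $Y$ be equal-revenue with minimum $h$. Consider the market with mass $(1-\sigma)(p-a)/a$ at $a$, mass $1-\sigma$ at $p$, and mass $\sigma$ distributed as $Y$. Its default price is $p$.*

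*Suppose that $v$ satisfies parts 1 and 2 of Assumption 2.1, and that $d(\theta)=v(a,\theta)-v(p,\theta)$ is nonincreasing on $\theta\ge p$. Then $V_0=\sigma\,\mathbb E\,v(p,Y)$, and*
$$
V\ge(1-\sigma)\,d(p)+\sigma\,\mathbb E\,v(h,Y),
$$
$$
V_{\rm ex}\le V_0+(1-\sigma)\big[(1-\sigma)\,d(p)+\sigma\,\mathbb E\,d(Y)\big].
$$

*Proof.* Every value $z\ge p$ earns revenue $p$ as a price, and price $a$ earns $(1-\sigma)(p-a)+a<p$. This identifies the default price and $V_0$. Pooling values $a$ and $p$ at price $a$, and all other values at price $h$, is obedient. That gives the bound on $V$.

An ex-post IR scheme uses only prices $a$ and $p$. Put $w=\bar\pi_a(p)$. Obedience of $\pi_a$ gives $pw\le a(\mu_0(a)+w)$, that is, $w\le1-\sigma$. For each value $z\ge p$, obedience of $\pi_p$ gives
$$
z\big(\bar\mu_0(z)-\bar\pi_a(z)\big)\le p(1-w).
$$
Since $z\bar\mu_0(z)=p$, this says $\bar\pi_a(z)\ge w\bar\mu_0(z)$, with equality at $z=p$. So on the values at least $p$, the vector $\pi_a$ first-order stochastically dominates $w\mu_0$. As $d$ is nonincreasing there,
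$$
U(\pi)-V_0=\sum_{\theta\ge p}\pi_a(\theta)d(\theta)\le w\big[(1-\sigma)\,d(p)+\sigma\,\mathbb E\,d(Y)\big].
$$
The bracket is nonnegative and $w\le1-\sigma$, which gives the bound on $V_{\rm ex}$. ∎

**Proof of Theorem 4.2, part 2.** Apply Lemma C.1 with $a=1/2$, $p=1$, $h=1/\rho_0$, and $Y$ supported on $\{h,h+\varepsilon\}$, where $0<\varepsilon<\min\{1/2,h-1\}$. Take $f(x)=\min\{x/\varepsilon,1\}$, so that $v(b,\theta)=\mathbf 1_{\theta>b}$ on this market. Then $d(1)=1$, $d(Y)=0$ and $V_0=\rho_0$. The values at least $1$ have total mass $1$, so $V\le1$. The lemma gives
$$
1-\rho_0+\frac{\rho_0h}{h+\varepsilon}\le V\le1,\qquad V_{\rm ex}\le\rho_0+(1-\rho_0)^2=1-\rho_0+\rho_0^2 .
$$
Let $\varepsilon\to0$. Part 1 gives the matching lower limit. ∎

**Proof of Proposition 4.3.** Apply Lemma C.1 with $a=1/2$, $p=1$ and $Y\equiv h$. For $\varepsilon\in(0,1)$, let $v(b,h)=\varepsilon(h-b)^+$, and let $v(b,\theta)=(\theta-b)^+$ for the other two values. This buyer has decreasing discount gains, with $d(1)=1/2$ and $d(h)=\varepsilon/2$. The lemma gives $V\ge(1-\sigma)/2$ and $V_{\rm ex}\le(1-\sigma)^2/2+O(\varepsilon)$. Let $\varepsilon\to0$, and then let $h\to1$, so that $\sigma\to1$. ∎

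## D Missing proofs from Section 5

**Proof of Theorem 5.1.** Statement 2 implies statement 1 by taking $\pi$ optimal.

*Statement 3 implies statement 2.* Fix a market and a scheme $\pi$. For each price $h\ge p$, let $w_h$ be the total mass of $\pi_h$. This signal is supported on values at least $h$ and is obedient, so
$$
\bar\pi_h(z)\le w_h\Pr[Z_h\ge z]\qquad\text{for all }z>0. \tag{10}
$$
By concavity, $f(\theta-p)-f(\theta-h)$ is nonincreasing on $\theta\ge h$. Hence (10) gives
$$
B\ge\sum_{h>p}w_h\,\mathbb E\big[f(Z_h-p)-f(Z_h-h)\big]. \tag{11}
$$

We next bound $\Lambda$. For $h\ge p$ and $t\ge p$,
$$
\min\{1,h/t\}-p/t\le(1-p/h)\min\{1,h/t\}.
$$
This is an equality for $t\ge h$, and for $t\le h$ it reads $p/h\le p/t$. Since $X_j=\sum_{h\ge p}\big(\bar\pi_h(t_j)-pw_h/t_j\big)$, it follows from (10) that
$$
X_j\le\sum_{h>p}w_h(1-p/h)\Pr[Z_h\ge t_j].
$$
The right side is nonnegative and nondecreasing in $j$. By (4), it is therefore also an upper bound on $D_j$.

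Let $c(\theta)=f(\theta)-f(\theta-p)$ for $\theta\ge p$. Both $c$ and $c-d_a=f(\theta)-f(\theta-a)$ are nonincreasing. Hence the increments $c(t_{j+1})-c(t_j)$ are nonnegative and are at least $\delta_a(j)$. For every $z\ge p$, telescoping gives
$$
\sum_{j<N:\ t_j\le z}\big(c(t_{j+1})-c(t_j)\big)\le c(p)-c(z).
$$
Combining these observations,
$$
\Lambda\le\sum_{j<N}D_j\big(c(t_{j+1})-c(t_j)\big)\le\sum_{h>p}w_h(1-p/h)\big(c(p)-\mathbb E\,c(Z_h)\big). \tag{12}
$$
Since $c(p)=f(p)$, inequality (5) compares (11) and (12) term by term. Thus $B\ge\Lambda$, and Lemma 3.2 gives $U(\pi')\ge U(\pi)$.

*Statement 1 implies statement 3.* Suppose (5) fails at $(p,h)$. For $n\ge2$, let $Y_n$ be $Z_h$ rounded down to the grid $\{h+i/n:0\le i\le n^2\}$. Then $Y_n$ is equal-revenue with minimum $h$, and $Y_n\to Z_h$ almost surely.

Apply Lemma C.1 with $Y=Y_n$ and $a=p/n$, so that $d(\theta)=f(\theta-p/n)-f(\theta-p)$. Subtracting its two bounds gives
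$$
\frac{V-V_{\rm ex}}{\sigma}\ \ge\ (1-\sigma)\big(d(p)-\mathbb E\,d(Y_n)\big)-\mathbb E\big[f(Y_n-p)-f(Y_n-h)\big].
$$
By concavity, both integrands lie in $[0,f(h)]$. By continuity of $f$ and bounded convergence, the right side tends to the right side of (5) minus its left side, which is positive. So $V>V_{\rm ex}$ for large $n$. ∎

**Proof of Theorem 5.2.**

*Step 1: less risk aversion preserves (5).* Fix $0<p<h$. Put $\sigma=p/h$ and $P(z)=\min\{1,h/z\}$. Write each difference of $f$ in (5) as an integral of $f'$. By Tonelli's theorem, the left side of (5) minus its right side equals the absolutely convergent integral $\int_0^\infty f'(x)\kappa(x)\,dx$, where
$$
\kappa(x)=P(x+p)-P(x+h)+(1-\sigma)\big(P(x)-P(x+p)-\mathbf 1_{x<p}\big).
$$
For $x\ge p$ we have $\kappa(x)\ge0$, because $P$ is nonincreasing. For $x<p$ we have $P(x)=1$, and so
$$
\kappa(x)=\sigma P(x+p)-P(x+h)\le\frac{p}{x+p}-\frac{h}{x+h}\le0 .
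$$

Let $f_1,f_2$ be smooth concave surplus utilities with $R_{f_1}\ge R_{f_2}$ everywhere. Then $\psi=f_1'/f_2'$ is positive and nonincreasing, so $(\psi(x)-\psi(p))\kappa(x)\le0$ for all $x>0$. Multiplying by $f_2'$ and integrating gives
$$
\int_0^\infty f_1'\kappa\ \le\ \psi(p)\int_0^\infty f_2'\kappa .
$$
Thus, if $f_1$ satisfies (5), so does $f_2$.

*Step 2: two power utilities.* Let $f(x)=x^\gamma$ with $0<\gamma<1$. By scaling, we may take $h=1$ and $p=\sigma\in(0,1)$. The function $\Phi(s)=\mathbb E(Z_1-s)^\gamma$ is finite and concave on $[0,1]$, with
$$
\Phi(0)=\frac1{1-\gamma},\qquad\Phi(1)=\int_0^\infty\frac{x^\gamma}{(1+x)^2}\,dx=\frac{\pi\gamma}{\sin\pi\gamma}.
$$
(In this step $\pi$ denotes the usual constant.) Inequality (5) rearranges to
$$
\sigma\big(\Phi(\sigma)-\Phi(1)\big)+(1-\sigma)\big(\Phi(0)-\Phi(1)\big)\ge(1-\sigma)\,\sigma^\gamma. \tag{13}
$$

Take $\gamma=3/5$. Then $\Phi(0)=5/2$. Also $\Phi(1)<2$, since $3\pi/5<1.9$ and $\sin(3\pi/5)>0.95$. Concavity gives $\Phi(\sigma)-\Phi(1)\ge(1-\sigma)(\Phi(0)-\Phi(1))$. So the left side of (13) is at least
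$$
(1-\sigma)\,\frac{1+\sigma}{2}\ge(1-\sigma)\sqrt\sigma\ge(1-\sigma)\,\sigma^{3/5}.
$$
Hence $x^{3/5}$ satisfies (5) for all $p<h$.

Take $\gamma=1/2$. Integration by parts gives $\Phi(s)=\sqrt{1-s}+\arcsin(\sqrt s)/\sqrt s$ for $0<s\le1$. Thus
$$
\Phi(0)=2,\qquad\Phi(1/2)=\frac1{\sqrt2}+\frac{\pi}{2\sqrt2},\qquad\Phi(1)=\frac\pi2 .
$$
At $\sigma=1/2$, inequality (13) reads $2+\pi/(2\sqrt2)\ge\pi$. This is false, because its left side is less than $3.12$. Hence $\sqrt x$ violates (5).

*Step 3: the threshold.* The utility $x^{1-r}$ has constant relative risk aversion $r$. Let $I$ be the set of $r\in[0,1)$ for which it satisfies (5) for all $p<h$. By Steps 1 and 2, $I$ is an interval that contains $[0,2/5]$ and excludes $1/2$. For fixed $p$ and $h$, both sides of (5) are continuous in $r$ by bounded convergence, so $I$ is closed in $[0,1)$. Hence $I=[0,r^*]$ with $2/5\le r^*<1/2$.

If $R_f\le r^*$ everywhere, Step 1 with $f_1=x^{1-r^*}$ and $f_2=f$ shows that $f$ satisfies (5).

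If $\inf R_f>r^*$, choose $r\in(r^*,1)$ with $r\le\inf R_f$. Were $f$ to satisfy (5) for all $p<h$, Step 1 with $f_1=f$ and $f_2=x^{1-r}$ would give $r\in I$, a contradiction.

Theorem 5.1 now gives both claims. ∎
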